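# How Far Can the Horizon Be Shortened? Tight Bounds on Sequential Regressions for Multi-Turn Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** ArCHer trains a critic on utterances instead of tokens. For $H$ turns of $L$ tokens, this shortens the chain of Bellman regressions from $HL$ to $H$. We determine how much further the chain can be shortened. We consider finite-horizon evaluation with returns in $[0,1]$ and finite Bellman-complete classes that are accessed through per-turn supervised learning. Trajectories come from an unknown behavior policy, and the $\chi^2$-divergence of the actor from that policy is at most $\rho\le1$ at every history. Let $\kappa=\rho H$. For $\varepsilon\le1/5$, the number of sequential rounds of fitting needed to estimate the actor's value within $\varepsilon$ is, up to constant factors and an additive constant,

$$\min\left\{H,\ \kappa+\frac{\log(1/\varepsilon)}{\log\left(2+\log(1/\varepsilon)/\kappa\right)}\right\}.$$

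The lower bound allows any sample size, arbitrary pointwise losses and many parallel fits. It shows that one round per turn is optimal up to a constant, even when the per-turn probability ratio is at most two. The upper bound uses least squares without importance weights. For bounded $\kappa$ and fixed accuracy, it needs a number of rounds independent of $H$.

## 1 Introduction

An off-policy critic learns through a sequence of regressions, each of which takes its labels from the previous one. In a long dialogue this sequence is a bottleneck. ArCHer (Zhou et al., 2024) shortens it by treating a whole utterance as one action. The accompanying analysis observes that Bellman completeness at the token level carries over to utterances, so fitted policy evaluation (FPE) can advance one turn per regression.

Completeness carries over to blocks of turns just as well, which suggests adding another level to the hierarchy. There is an obstacle, however. The learner can sample an utterance from the actor, but it cannot sample the environment's reply. A backup across several turns must therefore follow logged actions, whose probabilities may be unavailable. How many turns can one round of regression cover?

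We show that the answer is about $1/\rho$, where $\rho\le 1$ bounds the per-turn $\chi^2$-divergence of the actor from the behavior policy. Our first contribution is a lower bound for every method that accesses the critic class through per-turn supervised learning. We construct a dialogue in which the useful critic at each turn is hidden among decoys, and each round uncovers only $O(1/\rho)$ more turns. The instance is statistically easy: FPE solves it with a sample size polynomial in $H$ and the log-size of the class.

Our second contribution is a matching upper bound for every finite complete class. It applies to a fitted version of the $Q^\pi(\lambda)$ update of Harutyunyan et al. (2016) with $\lambda=1$. Their guarantee, which is for exact backups, supports returns of length about $1/\sqrt\rho$. We reach length $1/\rho$ while projecting onto a possibly nonconvex class in every round. The reason is that completeness forces the errors of separate regressions at neighboring turns to be close to a martingale.

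## 2 Related Work

**Horizon reduction.** Zhou et al. (2024) give error bounds for FPE at the token and utterance levels under completeness and a density-ratio condition. Park et al. (2025) study horizon reduction empirically. For goal-conditioned problems, Jeon and Lee (2026) obtain logarithmic bootstrap depth for behavior values by divide and conquer. Chowdhury et al. (2026) analyze the bias of divide-and-conquer updates under stochastic dynamics. We ask for the optimal depth over all methods, for the value of a given actor in a stochastic environment.

**Multi-step off-policy evaluation.** Importance sampling (Precup et al., 2000) and Retrace (Munos et al., 2016) use behavior probabilities. The closest work to our upper bound is Harutyunyan et al. (2016), whose labels we use. They prove sup-norm contraction of the exact operator when $\lambda\max_s\|\pi(\cdot|s)-\mu(\cdot|s)\|_1<(1-\gamma)/\gamma$. Tang et al. (2020) identify the iterates at $\lambda=1$ with a Taylor expansion and obtain the same radius. The $\ell_1$ distance can equal $\sqrt\rho$, so this condition corresponds to about $H\sqrt\rho=\sqrt{\kappa H}$ stages, compared with our $\kappa$. Duan and Wainwright (2022) analyze multi-step methods for on-policy data. Correcting all time steps at once with an approximate propagator is also the idea of the parareal method (Lions et al., 2001).

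**Lower bounds.** Foster et al. (2022) and Jia et al. (2024) prove sample-complexity lower bounds without completeness. Golowich et al. (2024) and Rohatgi and Foster (2025) study which regression oracles suffice for exploration. Our bound concerns adaptivity when completeness holds and no exploration is needed. Its round-by-round structure follows pointer chasing (Nisan and Wigderson, 1993) and lower bounds for parallel optimization (Nemirovski, 1994). One step uses the reverse hypercontractive inequality of Mossel et al. (2006).

## 3 Fitting a Critic over Blocks of Turns

### 3.1 Multi-Turn Interaction as an MDP over Histories

An episode has $H$ turns. The state $s_h$ is the whole interaction so far, the action $a_h$ is an utterance, and $x_h=(s_h,a_h)$. All spaces are finite. Rewards satisfy $r_h\ge0$ and $\sum_h r_h\le1$. The learner knows the actor $\pi$ and receives $N$ independent trajectories from an unknown policy $\mu$. Its goal is to estimate $J=\mathbb E_\pi\sum_h r_h$. We use a finite horizon throughout, whereas Zhou et al. use discounting.

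For a function $g$ at turn $h+1$, define

$$P^\pi g(x_h)=\mathbb E_\pi[g(x_{h+1})\mid x_h],\qquad \mathcal Tg(x_h)=\mathbb E[r_h\mid x_h]+P^\pi g(x_h),$$

and define $P^\mu$ in the same way as $P^\pi$. Thus $Q^\pi_h=\mathcal TQ^\pi_{h+1}$, with $Q^\pi_{H+1}=0$. We write $\|\cdot\|$ and $\|\cdot\|_\pi$ for the $L^2$ norms under $\mu$ and $\pi$ at the relevant turn.

### 3.2 Preliminaries: Oracle Calls and Depth

Each turn has a critic class $\mathcal F_h$, which the learner accesses only through **calls**. A call specifies a turn $h$, finitely many points $x^i$ at that turn, and arbitrary losses $\ell_i:[0,1]\to\mathbb R$. It returns a function in

$$\arg\min_{f\in\mathcal F_h}\sum_i\ell_i(f(x^i)).$$

Ties are broken by an ordering that is part of the instance. The points need not come from the data, and the returned function can be evaluated anywhere. This covers weighted least squares and expectile regression with any labels the learner can compute.

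A **round** is a batch of calls chosen from the data and the answers in earlier rounds. The **depth** of a learner is its number of rounds. Learners may be randomized, and their other computation is unrestricted.

### 3.3 Algorithm Summary

Consider a block of turns $u,\dots,v-1$ whose terminal critic $f_v$ is already fixed. Along each logged trajectory, sample $a'_t\sim\pi(\cdot|s_t)$ and put $x'_t=(s_t,a'_t)$. Define labels backward by

$$y_v=f_v(x_v),\qquad y_h=r_h+f_{h+1}(x'_{h+1})-f_{h+1}(x_{h+1})+y_{h+1}.\tag{1}$$

> **Algorithm 1: Block FPE.** Inputs: block length $n$, rounds per block $K$, batch size $N_0$.
>
> 1. Set $f_{H+1}=0$. Divide the turns into $\lceil H/n\rceil$ consecutive blocks of length at most $n$.
> 2. For each block $u,\dots,v-1$, from last to first, set $f_u=\dots=f_{v-1}=0$ and repeat $K$ times:
>    - Take $N_0$ fresh trajectories and compute the labels (1).
>    - For all $h$ in the block in parallel, replace $f_h$ by the least-squares fit of $y_h$ in $\mathcal F_h$.
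> 3. Return $f_1,\dots,f_H$.

The depth is $K\lceil H/n\rceil$. The case $n=K=1$ is ordinary utterance-level FPE.

## 4 Theoretical Analysis

**Conditions.** The main theorem uses the first two assumptions below. The third is used for guarantees on the whole critic.

**Assumption 1 (Bellman completeness).** Each $\mathcal F_h$ contains at most $S$ functions with values in $[0,1]$. With $\mathcal F_{H+1}=\{0\}$, we have $\mathcal T\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

**Assumption 2 (Per-turn divergence).** For some $\rho\in(0,1]$ and every history $s$,

$$\sum_a\frac{\pi(a|s)^2}{\mu(a|s)}-1\le\rho.$$

We write $\kappa=\rho H$.

**Assumption 3 (Transfer).** For some $C\ge1$, we have $\|f-g\|_\pi^2\le C\|f-g\|^2$ for all $h$ and all $f,g\in\mathcal F_h$.

The learner knows the bounds $S$ and $\rho$, and $C$ when it is assumed. A density ratio bounded by $C$, as in Zhou et al., implies Assumption 3.

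**The optimal depth.** Let $D^\star(H,\rho,\varepsilon)$ be the least depth at which $J$ can be estimated within $\varepsilon$, with probability at least $3/4$, on every instance satisfying Assumptions 1 and 2. The number of calls may be any function of $(H,\rho,\varepsilon)$. The sample size may be any function of $(H,\rho,\varepsilon,S)$.

**Theorem 1 (Main Theorem).** *For all $H\ge1$, $\rho\in(0,1]$ and $\varepsilon\in(0,1/5]$,*

$$1+D^\star(H,\rho,\varepsilon)=\Theta\left(\min\left\{H,\ 1+\kappa+\frac{\log(1/\varepsilon)}{\log\left(2+\log(1/\varepsilon)/\kappa\right)}\right\}\right),$$

*with universal constants. Algorithm 1 attains this depth with at most $H$ least-squares calls per round and $\mathrm{poly}(H,e^\kappa,1/\varepsilon)\log(2S)$ trajectories.*

Theorem 1 follows from the next two theorems. All proofs are in the appendices.

**Theorem 2 (Lower bound).** *Let $q,N\ge1$, $\rho\in(0,1]$ and $k=2D+1\le H$. Consider any learner with depth $D$, at most $q$ calls and $N$ trajectories. There is an instance on which, with probability at least $3/10$,*

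$$|\widehat J-J|\ge\frac14\min\left\{1,\frac{\kappa}{8k}\right\}^{k}.$$

*The instance satisfies Assumptions 1–3 with $\log S=O(H\log(2Hq))$ and $C=1+\rho$. It also satisfies $\pi(a|s)\le(1+\rho)\mu(a|s)$ everywhere.*

The class size does not depend on $N$, so more data cannot replace rounds. At $\rho=1$, error below $1/4$ with probability $3/4$ requires $D>H/16-1/2$. In this regime, ArCHer's one regression per turn is optimal up to a constant factor.

**Theorem 3 (Upper bound).** *Suppose Assumptions 1 and 2 hold with $\rho\le1/128$. Let $m$ be any real number in $[2,1/(64\rho)]$, and put*

$$\epsilon_{\rm stat}=8n\sqrt{\frac{\log(HKS/\delta)}{N_0}},\qquad E=4^{n/m}\left((16m\rho)^{K/2}+4m\epsilon_{\rm stat}\right).$$

*With probability at least $1-\delta$, Algorithm 1 satisfies $\|f_h-\mathcal T^{v-h}f_v\|\le E$ at every turn $h$ of every block $u,\dots,v-1$. If Assumption 3 also holds, then on the same event*

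$$\max_h\|f_h-Q_h^\pi\|_\pi\le\sqrt C\,\lceil H/n\rceil E.$$

*The same bound holds for the error of the advantage estimates $f_h(s,a)-\mathbb E_{a'\sim\pi(\cdot|s)}f_h(s,a')$.*

With Assumption 3, the dependence of the sample size on $e^\kappa$ disappears.

**Corollary 4.** *Under Assumptions 1–3, for any $\varepsilon\in(0,1)$, depth $O(\kappa+\log(2C/\varepsilon))$ and $\mathrm{poly}(H,C,1/\varepsilon)\log(2S/\delta)$ trajectories suffice to estimate the Q-function and the advantage at every turn within $\varepsilon$ in $\|\cdot\|_\pi$, with probability at least $1-\delta$.*

**Why completeness permits long returns.** Each turn contributes a label bias of at most $\sqrt\rho$ times the conditional standard deviation of the next critic's error. Arbitrary errors of size $e$ can therefore produce bias $n\sqrt\rho\,e$ over $n$ turns. Under completeness, however, the fit at turn $h$ competes against the backup of the fit at turn $h+1$, although the algorithm never computes that backup. These comparisons telescope, so the conditional variances sum to $O(e^2)$ instead of $ne^2$. The bias falls to $O(\sqrt{n\rho}\,e)$.

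Realizability alone does not give this contraction. Take zero rewards and $a_h\in\{\pm1\}$, with $\mu$ uniform and $\pi$ of mean $\sqrt\rho$. Over the linear classes $\{\alpha(1+a_h):\alpha\in\mathbb R\}$, the population update on a single block is $\alpha_h\leftarrow\frac{\sqrt\rho}{2}\sum_{t>h}\alpha_t$. One round can multiply the largest error by about $\sqrt{\kappa H}/2$.

## 5 Discussion and Conclusion

Under completeness and a uniform per-turn divergence bound, the cumulative divergence $\kappa$ takes the place of the horizon in the depth of critic fitting. A level above utterances helps when the data stay close to the actor. When the per-turn divergence is constant, it saves at most a constant factor in the worst case.

The lower bound treats the class as a black box. It does not cover objectives that couple critics at different turns, or methods that inspect shared parameters. It also needs the behavior policy to be unknown, since importance sampling with enough data requires no calls. We have not optimized the sample-size exponents in the upper bounds.

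The main open case assumes only a trajectory density ratio bounded by some $B\le e^H$. Our instances have ratio at most $e^\kappa$, so they force $1+D=\Omega(\log B)$ at constant accuracy. We do not know whether a matching upper bound holds without Assumption 2.

# Appendices

Notation introduced in an appendix is local to it. Appendix D contains two technical lemmas used in the proofs.

## A Proof of the Lower Bound

### A.1 The Instance

The dialogue carries an encrypted sign. The actor rarely flips this sign. The behavior policy flips it just often enough to randomize it within each of $k$ segments.

Divide the turns into $k$ consecutive **segments**, each of length at least $H/(2k)$. Set

$$A=4H,\quad \lambda=\min\left\{1,\frac\kappa{8k}\right\},\quad M=20H^2q,\quad \eta=\frac1{80H^2q},\quad R=\left\lceil2\eta^{-A}\log\frac1\eta\right\rceil.$$

The utterances are $[A]$, and $\pi$ is uniform. An episode begins with a prompt $z$, drawn uniformly from a set $\mathcal Z$ of size $5N^2$. At the start of turn $h$, the environment appends an observation $o_h\in\{\pm1\}^M$ to the history.

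**Hidden parameters.** Draw a uniform sign $\theta$. For each turn $h$, independently draw the following uniform objects:

- an index $j_h\in[M]$ and a sign $b_h$;
- a map $\alpha_h^\star:\mathcal Z\to[A]$;
- pads $p_{h,j}:\mathcal Z\to\{\pm1\}$ for $j\in[M]$;
- maps $\alpha_{h,j,i}:\mathcal Z\to[A]$ for $j\in[M]$ and $i\in[R]$.

**Dynamics.** Define

$$\sigma_h=b_h\,o_{h,j_h}\,p_{h,j_h}(z),\qquad \tau_h=(-1)^{\mathbf 1\{a_h=\alpha_h^\star(z)\}},\qquad \sigma_0\tau_0=\theta.$$

The environment chooses $o_{h,j_h}$ so that $\sigma_h=\sigma_{h-1}\tau_{h-1}\xi_h$. Here $\xi_h$ is an independent sign of mean $\lambda$ at the first turn of a segment, and $\xi_h=1$ otherwise. The other coordinates of $o_h$ are fresh uniform signs. The only reward is $r_H=(1+\sigma_H\tau_H)/2$. Hence

$$J=\frac{1+\theta\Delta}{2},\qquad \Delta=\lambda^k(1-2/A)^H\ge\frac{\lambda^k}{2}.\tag{2}$$

**Behavior policy.** In a segment starting at turn $u$, let $y_h=\sigma_h\sigma_{u-1}\tau_{u-1}$, which is a function of the history. If $y_h=-1$, then $\mu$ follows $\pi$. If $y_h=1$, it plays $\alpha_h^\star(z)$ with probability $g$ and otherwise follows $\pi$.

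We call the sequence $(y_h,\tau_h)$ in a segment its **relative path**. The value of $y_h\tau_h$ at its last turn is its **multiplier**. The sign $\sigma_h\tau_h$ leaving a segment is the sign entering it times the multiplier.

**Lemma 1.** *For each segment there is $g\in[0,\rho/2]$, not depending on the hidden parameters, for which the multiplier is uniform under $\mu$.*

*Proof.* Let $\bar y_h=\mathbb E_\mu y_h$, so $\bar y_u=\lambda$. Inside a segment $y_{h+1}=y_h\tau_h$, and

$$\mathbb E_\mu[y_h\tau_h]=(1-2/A)\bar y_h-g(1-1/A)(1+\bar y_h).$$

For $g=0$, the multiplier has positive mean. For $g=\rho/2$, a nonnegative mean drops by at least $\rho/4$ per turn, and a nonpositive mean stays nonpositive. Since $\frac H{2k}\cdot\frac\rho4\ge\lambda$, the multiplier then has nonpositive mean. By continuity, some $g$ gives mean zero. ∎

We fix these values of $g$. Under $\mu$, the relative paths of the segments are independent of one another and of all hidden parameters.

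**Critic classes.** Let $c_h=(1-2/A)^{H-h}\lambda^{k_h}$, where $k_h$ counts the segments that start after turn $h$. For an index $j$, a sign $b$ and a map $\alpha:\mathcal Z\to[A]$, put

$$f_{h,j,b,\alpha}(x_h)=\frac12+\frac{c_h}{2}\,b\,o_{h,j}\,p_{h,j}(z)\,(-1)^{\mathbf 1\{a_h=\alpha(z)\}}.$$

We use three ordered lists:

- $\mathcal F_h^\circ$ consists of the constant $1/2$, followed by all $f_{h,j,b,\alpha_{h,j,i}}$ in lexicographic order of $(j,b,i)$.
- $\mathcal F_h$ is $\mathcal F_h^\circ$ followed by the two **special** functions $f_{h,j_h,+1,\alpha_h^\star}$ and $f_{h,j_h,-1,\alpha_h^\star}$.
- $\mathcal F_h^-$ is $\mathcal F_h$ with all functions of index $j_h$ removed.

The oracle returns the first minimizer in $\mathcal F_h$.

### A.2 Assumptions

**Lemma 2.** *Every choice of hidden parameters gives an instance with the properties listed in Theorem 2.*

*Proof.* We may take $S=2MR+3$, so $\log S=O(H\log(2Hq))$. Also $\pi/\mu\le(1-\rho/2)^{-1}\le1+\rho$, which implies Assumption 2.

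For completeness, the backup of $0$ at turn $H$ is a special function. Now let $h<H$. The constant $1/2$ backs up to $1/2$. So does any function at turn $h+1$ with index $j\ne j_{h+1}$, because $o_{h+1,j}$ is a fresh uniform sign. For index $j_{h+1}$, averaging over the utterance gives a factor $1-2/A$, whatever the map $\alpha$. The backup is therefore $(1\pm c_h\sigma_h\tau_h)/2$, which is special.

For transfer, take two functions at turn $h$. If one is constant, their distance is the same under both policies. The same is true if their indices differ. Indeed, one of them then uses a fresh coordinate that neither policy depends on, so the two functions minus $1/2$ are orthogonal and have constant absolute value. If their indices agree, their squared difference depends only on $(z,a_h)$. The density ratio of that pair is at most $1+\rho$. ∎

### A.3 What the Learner Can See

With probability at least $9/10$, the $N$ prompts are distinct. The prompts are independent of the hidden parameters. From now on, condition on distinct prompts and fix the learner's randomness.

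For $0\le t\le D$, let $U_t$ be the set of turns in the first $t$ and last $t$ segments. The **view** $\mathcal V_t$ consists of the data, the lists $\mathcal F_h$ for $h\in U_t$, and the lists $\mathcal F_h^-$ for $h\notin U_t$.

**Lemma 3.** *The view $\mathcal V_D$ is independent of $\theta$. Moreover, for $1\le t\le D$ and $h\notin U_t$:*

*(a) The index $j_h$ is uniform given the view obtained from $\mathcal V_{t-1}$ by replacing $\mathcal F_h^-$ with $\mathcal F_h^\circ$.*

*(b) Given $\mathcal V_{t-1}$, $j_h$ and $\alpha_h^\star$, the pad $p_{h,j_h}$ and the maps $\alpha_{h,j_h,1},\dots,\alpha_{h,j_h,R}$ are independent and uniform.*

*Proof.* Generate the experiment in the following order. First draw $\theta$ and all relative paths. This determines every $(\sigma_h,\tau_h)$ and every reward. Then, independently for each turn, draw its hidden parameters, observations and utterances given these values.

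*Turns with a reduced list.* Suppose a view contains only $\mathcal F_{h'}^-$ at turn $h'$. This list involves neither $p_{h',j_{h'}}$ nor $\alpha_{h'}^\star$. Each entry of these two maps is used by at most one trajectory. Averaging over them makes the observations and utterances at turn $h'$ uniform, whatever the paths. So this part of the view is independent of $\theta$, the paths and all other turns, and we may disregard it.

*Claims (a) and (b).* Turn $h$ lies strictly between segments $t$ and $k-t+1$. In each trajectory, condition on $\theta$ and on the relative paths of all segments other than these two. This fixes $\tau_h$ and the path in the first $t-1$ segments.

Now $\sigma_h$ is a fixed sign times the multiplier of segment $t$. The sign leaving segment $k-t+1$ is a fixed sign times the product of the two remaining multipliers. These two signs are therefore independent and uniform. The second determines the reward and the path in the last $t-1$ segments.

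Thus the $N$ values of $\sigma_h$ are uniform and independent of the values of $\tau_h$, the paths on $U_{t-1}$ and the rewards, taken jointly. It follows that the observations at turn $h$ are uniform given that turn's hidden parameters, its utterances and the rest of the view. The index in (a) and the objects in (b) could affect the stated conditioning only through these observations. Both claims follow.

*Independence from $\theta$.* The sign leaving the middle segment is uniform given $\theta$ and the other relative paths. Hence the rewards and the paths in the last $D$ segments are independent of $\theta$, jointly with the relative paths in the first $D$ segments.

In the first $D$ segments, the observations depend on $b_h$ and $\sigma_h$ only through $b_h\sigma_h=(\theta b_h)(\theta\sigma_h)$. The signs $\theta b_h$ are uniform and independent of $\theta$, and $\theta\sigma_h$ is determined by relative paths. The lists do not involve $b_h$. So $\mathcal V_D$ is independent of $\theta$. ∎

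### A.4 Proof of Theorem 2

Say that a call in round $t$ **leaks** if it is made at a turn $h\notin U_t$ and returns a function of index $j_h$. We bound the probability that the first leak occurs in round $t$ at turn $h$.

Suppose no earlier round has leaked. Then every earlier answer at a turn outside $U_{t-1}$ is also the first minimizer in that turn's lists $\mathcal F^-$ and $\mathcal F^\circ$. The calls in round $t$ therefore agree with those of two simulations of the learner. One answers calls from the lists in $\mathcal V_{t-1}$, and the other from the modified view in Lemma 3(a). We bound the relevant events in these simulations, without conditioning on the absence of leaks.

If the leaking answer is not special, it is the first minimizer in $\mathcal F_h^\circ$. In the second simulation, the indices of these minimizers are independent of $j_h$. This case has probability at most $q/M$.

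If the answer is special with sign $b$, it has strictly smaller loss than all $R$ functions $f_{h,j_h,b,\alpha_{h,j_h,i}}$. These functions take only the values $(1\pm c_h)/2$, and any pointwise loss is affine on two values. So the loss of $f_{h,j_h,b,\alpha}$ has the form

$$\text{constant}+\sum_{z\in\mathcal Z}p_{h,j_h}(z)\,G(z,\alpha(z)),$$

where $G$ is determined by the call, $j_h$ and $b$. In the first simulation, Lemma 3(b) and Lemma 7 bound the probability of this event by $2\eta$ for each call and sign. This case has probability at most $4q\eta$.

A union bound over $(t,h)$ shows that a leak occurs with probability at most $H^2(q/M+4q\eta)=1/10$.

Without a leak, the learner's output agrees with a function of $\mathcal V_D$, which is independent of $\theta$. Allowing for repeated prompts, the learner can therefore identify $\theta$ with probability at most $1/2+1/10+1/10$. By (2), an error below $\Delta/2$ identifies $\theta$. So the error is at least $\lambda^k/4$ with probability at least $3/10$. Averaging over the hidden parameters gives a fixed instance with this property. ∎

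## B Proof of the Upper Bound

### B.1 Weighted Norms

By Lemma 8 with $Y=2n$ and a union bound over the $HK$ calls, with probability at least $1-\delta$ every fit $f'_h$ satisfies

$$\|f'_h-\bar y_h\|\le\min_{g\in\mathcal F_h}\|g-\bar y_h\|+\epsilon_{\rm stat},\qquad \bar y_h=\mathbb E[y_h\mid x_h].\tag{3}$$

The expectation treats the critics from earlier rounds as fixed. We work on this event.

For $g$ at turn $h+1$, let

$$V(g)=\|g\|^2-\|P^\mu g\|^2=\mathbb E_\mu\operatorname{Var}_\mu(g(x_{h+1})\mid x_h).$$

Given $x_h$, the ratio $\pi(a_{h+1}|s_{h+1})/\mu(a_{h+1}|s_{h+1})$ has mean one and variance at most $\rho$ under $\mu$. Cauchy–Schwarz gives

$$\|(P^\pi-P^\mu)g\|^2\le\rho V(g).\tag{4}$$

Fix a block $u,\dots,v-1$, and put $\beta=m\rho\le1/64$. Define increasing weights and a norm on sequences by

$$w_h=(1-1/m)^{2(v-h)},\qquad |\zeta|_w^2=\sum_{h=u}^{v-1}w_h\zeta_h^2.$$

For a sequence of functions, $|\cdot|_w$ is applied to their $L^2$ norms. If $\zeta\ge0$ and $Z_h=\sum_{t=h}^{v-1}\zeta_t$, then

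$$|\mathbf 1|_w\le\sqrt m,\qquad |Z|_w\le m|\zeta|_w,\qquad Z_u\le4^{n/m}\sqrt m\,|\zeta|_w.\tag{5}$$

The first bound is a geometric sum. The second is Young's convolution inequality, since $\sqrt{w_h}Z_h=\sum_{t\ge h}(1-1/m)^{t-h}\sqrt{w_t}\,\zeta_t$. The third follows from Cauchy–Schwarz, using $\sum_h w_h^{-1}\le m(1-1/m)^{-2n}$ and $(1-1/m)^{-m}\le4$.

**Lemma 4.** *Let $p_u,\dots,p_v$ be functions at the corresponding turns, with $p_v=0$. Suppose that $\|p_h\|\le Z_h$ and $\|p_h\|\le\|P^\mu p_{h+1}\|+\alpha_h$ for $u\le h<v$, where $\alpha_h\ge0$. Then*

$$\sum_{h=u}^{v-1}w_hV(p_{h+1})\le2|Z|_w|\alpha|_w.$$

*Proof.* The inequality $a^2-b^2\le2a(a-b)$ gives $\|p_h\|^2-\|P^\mu p_{h+1}\|^2\le2Z_h\alpha_h$. Hence

$$V(p_{h+1})\le\|p_{h+1}\|^2-\|p_h\|^2+2Z_h\alpha_h.$$

The weighted sum of the differences is nonpositive, because the weights increase and $p_v=0$. Apply Cauchy–Schwarz to the remaining sum. ∎

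### B.2 One Round Contracts

Let $q_h=\mathcal T^{v-h}f_v$. Since $f_v\in\mathcal F_v$, completeness gives $q_h\in\mathcal F_h$. For the current critics, define

$$d_h=f_h-q_h,\qquad z_h=(P^\pi-P^\mu)d_{h+1},\qquad \zeta_h=\|z_h\|+\epsilon_{\rm stat},\qquad Z_h=\sum_{t=h}^{v-1}\zeta_t.$$

Primes denote the same quantities after one round. Note that $f'_v=f_v$ and $d_v=d'_v=0$.

**Lemma 5.** *We have $\max_h\|d'_h\|\le2Z_u$ and $|z'|_w\le4\sqrt\beta\,|\zeta|_w$.*

*Proof.* Write $d'_h=b_h+e_h$, where $b_h=\bar y_h-q_h$ is the label bias and $e_h=f'_h-\bar y_h$ is the fitting residual. Both vanish at $v$. Taking conditional expectations in (1) gives

$$b_h=P^\mu b_{h+1}+z_h.\tag{6}$$

Since $P^\mu$ does not increase $\|\cdot\|$, we get $\|b_h\|\le\sum_{t\ge h}\|z_t\|\le Z_h$. Taking $g=q_h$ in (3) gives $\|e_h\|\le\|b_h\|+\epsilon_{\rm stat}\le Z_h$. This proves the first claim.

Next take $g=\mathcal Tf'_{h+1}$ in (3), which completeness allows. By (6),

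$$\mathcal Tf'_{h+1}-\bar y_h=P^\pi d'_{h+1}-b_h=P^\mu e_{h+1}+z'_h-z_h.$$

Therefore

$$\|e_h\|\le\|P^\mu e_{h+1}\|+\zeta_h+\|z'_h\|.\tag{7}$$

Apply Lemma 4 to $b$ using (6), and to $e$ using (7). Together with (4), (5) and $V(b+e)\le2V(b)+2V(e)$, this yields

$$|z'|_w^2\le\rho\sum_hw_hV(d'_{h+1})\le4\rho|Z|_w\big(2|\zeta|_w+|z'|_w\big)\le4\beta|\zeta|_w\big(2|\zeta|_w+|z'|_w\big).$$

Thus $x=|z'|_w/|\zeta|_w$ satisfies $x(x-4\beta)\le8\beta$. Since $4\beta\le\sqrt\beta/2$, any $x>4\sqrt\beta$ would make the left side exceed $14\beta$. ∎

**Lemma 6.** *At initialization, $\sqrt m\,|z|_w\le2\sqrt\beta$.*

*Proof.* Initially $d_h=-q_h$ for $h<v$, and $z_{v-1}=0$. For $h\le v-2$, we have $q_h-P^\mu q_{h+1}=\mathbb E[r_h\mid x_h]-z_h$. Since $0\le q_h\le1$,

$$\|q_h\|^2-\|P^\mu q_{h+1}\|^2\le2\langle q_h,q_h-P^\mu q_{h+1}\rangle\le2\mathbb E_\mu r_h+2\|z_h\|.$$

Put $x=\sqrt m\,|z|_w$ and sum as in Lemma 4. The boundary term is at most one and the total reward is at most one, so

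$$\sum_{h\le v-2}w_hV(q_{h+1})\le3+2x.$$

By (4), $x^2\le\beta(3+2x)$. For $\beta\le1/64$, this implies $x\le2\sqrt\beta$. ∎

### B.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $\vartheta=4\sqrt\beta\le1/2$, and let $X_i$ be the value of $\sqrt m\,|z|_w$ after $i$ rounds. Lemmas 5 and 6, with (5), give

$$X_0\le\vartheta/2,\qquad X_{i+1}\le\vartheta(X_i+m\epsilon_{\rm stat}).$$

By induction, $X_i\le\vartheta^{i+1}/2+m\epsilon_{\rm stat}$. The first claim of Lemma 5 and (5) now bound the error after $K$ rounds by

$$2\cdot4^{n/m}(X_{K-1}+m\epsilon_{\rm stat})\le4^{n/m}(\vartheta^K+4m\epsilon_{\rm stat})=E.$$

Both $f_h$ and $q_h$ lie in $\mathcal F_h$, so Assumption 3 gives $\|f_h-q_h\|_\pi\le\sqrt CE$. Jensen's inequality gives $\|q_h-Q_h^\pi\|_\pi\le\|f_v-Q_v^\pi\|_\pi$. Summing over blocks proves the bound for Q-functions. Subtracting the conditional mean given $s_h$ does not increase $\|\cdot\|_\pi$, which proves the bound for advantages. ∎

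For ordinary FPE we have $\bar y_h=\mathcal Tf_{h+1}\in\mathcal F_h$. So (3) gives, for any $\rho$,

$$\|f_h-\mathcal Tf_{h+1}\|\le\epsilon_{\rm stat}.\tag{8}$$

*Proof of Corollary 4.* Replace $\rho$ by $\max\{\rho,1/H\}$, which increases $\kappa$ by at most one. If $\rho>1/128$, use ordinary FPE. Its depth is $H\le128\kappa$, and its error is at most $\sqrt C H\epsilon_{\rm stat}$ by (8).

Otherwise, set

$$m=\frac1{64\rho},\qquad \Lambda=\left\lceil\log_2\frac{2\sqrt C(1+128\kappa)}\varepsilon\right\rceil,\qquad n=\lfloor m\Lambda\rfloor,\qquad K=3\Lambda.$$

There are at most $1+128\kappa/\Lambda$ blocks, so the depth is at most $3\Lambda+384\kappa$. Since $m\le H$, a batch size of $\mathrm{poly}(H,C,1/\varepsilon)\log(2S/\delta)$ ensures $4m\epsilon_{\rm stat}\le8^{-\Lambda}$. Then $E\le2^{1-\Lambda}$, and Theorem 3 gives error at most $\varepsilon$. ∎

## C Proof of Main Theorem

Let $x>\kappa$ solve $x\log(x/\kappa)=\log(1/\varepsilon)$. For $t>0$, the solution $y>1$ of $y\log y=t$ is $\Theta(1+t/\log(2+t))$. Hence

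$$x=\Theta\left(\kappa+\frac{\log(1/\varepsilon)}{\log(2+\log(1/\varepsilon)/\kappa)}\right),$$

and it suffices to show $1+D^\star=\Theta(\min\{H,1+x\})$.

**Lower bound.** Suppose $k=2D+1\le\min\{H,x/16\}$. If $8k\le\kappa$, Theorem 2 gives error at least $1/4>\varepsilon$. Otherwise,

$$k\log(8k/\kappa)\le\frac x{16}\log(x/\kappa)=\frac1{16}\log(1/\varepsilon).$$

Theorem 2 then gives error at least $\varepsilon^{1/16}/4$, which exceeds $\varepsilon$ for $\varepsilon\le1/5$. In both cases the failure probability is at least $3/10$. The bound $S$ in Theorem 2 depends only on $H$ and $q$, so this applies to every sample size allowed in the definition of $D^\star$. Thus $2D^\star+1>\min\{H,x/16\}$.

**Upper bound.** Let $K=2+\lceil1024x\rceil$ and $\delta=1/8$. If $K\le H/2$, apply Theorem 3 with $n=H$ and $m=H/K$. Its conditions hold because $m\ge2$ and $m\rho=\kappa/K\le1/64$. We obtain

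$$E=(256\kappa/K)^{K/2}+4^{K+1}m\epsilon_{\rm stat}\le2^{-K}(\kappa/x)^{K/2}+4^{K+1}m\epsilon_{\rm stat}\le\frac\varepsilon8+4^{K+1}m\epsilon_{\rm stat}.$$

By Assumption 2 and Cauchy–Schwarz, $|\mathbb E_\pi f_1-J|\le\sqrt2E$.

If $K>H/2$, use ordinary FPE, whose depth is $H<2K$. The likelihood ratio of a history has second moment at most $(1+\rho)^H\le e^\kappa$. So (8) gives

$$|\mathbb E_\pi f_1-J|\le\sum_h\mathbb E_\pi|f_h-\mathcal Tf_{h+1}|\le He^{\kappa/2}\epsilon_{\rm stat}.$$

Since $x\le\max\{e\kappa,\log(1/\varepsilon)\}$, a sample size of $\mathrm{poly}(H,e^\kappa,1/\varepsilon)\log(2S)$ makes either bound at most $\varepsilon/2$. Finally, estimate $\mathbb E_\pi f_1$ within $\varepsilon/2$, with probability at least $7/8$, from $O(\varepsilon^{-2})$ fresh initial states and utterances sampled from $\pi$. This uses no calls. Therefore $D^\star\le\min\{H,2K\}$. ∎

## D Technical Lemmas

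We use the following case of Mossel et al. (2006, Theorem 3.4). Let $(p,p')$ be uniform sign vectors whose coordinate pairs are independent and have correlation $\varrho\in[0,1)$. If two sets $B,B'$ each have uniform measure $t$, then

$$\Pr(p\in B,\ p'\in B')\ge t^{2/(1-\varrho)}.\tag{9}$$

**Lemma 7 (Masking).** *Fix $A\ge2$, $\eta\in(0,1)$, a function $G:\mathcal Z\times[A]\to\mathbb R$ and a map $\alpha^\star:\mathcal Z\to[A]$. Put $L(p,\alpha)=\sum_zp(z)G(z,\alpha(z))$. Let $p\in\{\pm1\}^{\mathcal Z}$ and $\alpha_1,\dots,\alpha_R\in[A]^{\mathcal Z}$ be independent and uniform, with $R\ge2\eta^{-A}\log(1/\eta)$. Then*

$$\Pr\left(L(p,\alpha^\star)<\min_iL(p,\alpha_i)\right)\le2\eta.$$

*Proof.* Subtracting $G(z,\alpha^\star(z))$ from $G(z,\cdot)$, we may assume $G(z,\alpha^\star(z))=0$. Let $\alpha$ be uniform and independent of $p$, and define

$$B=\{p:\Pr_\alpha(L(p,\alpha)\le0)<\eta^A/2\}.$$

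Set $p'(z)=p(z)$ if $\alpha(z)=\alpha^\star(z)$, and $p'(z)=-p(z)$ otherwise. Then $(p',\alpha)$ has the same law as $(p,\alpha)$, and $L(p',\alpha)=-L(p,\alpha)$. At least one of these two values is nonpositive, so

$$\Pr(p\in B,\ p'\in B)\le2\Pr(p\in B,\ L(p,\alpha)\le0)\le\eta^A.$$

The coordinates of $p$ and $-p'$ have correlation $1-2/A$. Applying (9) to $B$ and $-B$ bounds the left side below by $\Pr(p\in B)^A$. Thus $\Pr(p\in B)\le\eta$. For $p\notin B$, all $R$ values $L(p,\alpha_i)$ are positive with probability at most $\exp(-R\eta^A/2)\le\eta$. ∎

**Lemma 8 (Standard least-squares bound).** *Let $\mathcal F$ contain at most $S$ functions with values in $[0,1]$. Suppose $|y-c|\le Y$ almost surely for all $c\in[0,1]$, where $Y\ge1$. Let $\bar y=\mathbb E[y\mid x]$, and let $\hat f$ be a least-squares fit on $N_0$ i.i.d. samples. With probability at least $1-\delta$,*

$$\|\hat f-\bar y\|\le\min_{g\in\mathcal F}\|g-\bar y\|+4Y\sqrt{\log(S/\delta)/N_0}.$$

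*Proof.* Let $g$ attain the minimum, and put $t=Y\sqrt{\log(S/\delta)/N_0}$. The variable $W_f=(f-y)^2-(g-y)^2$ satisfies $|W_f|\le2Y|f-g|\le2Y$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$\mathbb EW_f\le\widehat{\mathbb E}W_f+3t\|f-g\|+3t^2\quad\text{for all }f\in\mathcal F.$$

The empirical mean is nonpositive at $\hat f$. With $a=\|\hat f-\bar y\|$ and $b=\|g-\bar y\|$, we obtain $(a-b-3t)(a+b)\le3t^2$. If $a-b>4t$, the left side would exceed $4t^2$. Hence $a\le b+4t$. ∎
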